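# Learning Curves for Gaussian Process Regression on Erdős–Rényi Graphs: A Sharp Threshold and an Abrupt Collapse at Large Kernel Lengthscales

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian process regression with the $p$-step random walk kernel on the giant component of a sparse Erdős–Rényi graph with $V$ vertices, in the limit of large $p$. On regular graphs, the learning curves have been predicted to approach a smooth master curve on the scale of $Vp^{-3/2}$ examples. We prove that Erdős–Rényi graphs behave quite differently. For the locally normalised kernel, the Bayes error drops from one to zero at $V\exp(-(K+o(1))p^{1/3})$ examples, where $K$ is explicit and independent of the noise level. Below this threshold no choice of inputs helps, even without noise. The law holds up to an explicit lengthscale $p_c$ of order $(\log V)^3$. There the kernel abruptly becomes fully correlated, and the number of examples needed falls from $V^{2/3+o(1)}$ to $O(1)$. With global normalisation the collapse is delayed to $4p_c$, and before it the usual eigenvalue approximation underestimates the number of examples needed by a factor exponential in $p^{1/3}$. The main tool is a reverse Hölder inequality for all functions in the low-lying spectral subspaces of the Laplacian.

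## 1 Introduction

A Gaussian process (GP) on a graph is usually specified through a function of the graph Laplacian (Kondor and Lafferty, 2002; Smola and Kondor, 2003; Borovitskiy et al., 2021). The lengthscale of this kernel controls how far information from an example travels. Its effect is measured by the *learning curve*, the Bayes error as a function of the number $N$ of examples. A basic question is how many examples a longer lengthscale saves.

Urry and Sollich (2012, 2013) studied learning curves for the random walk kernel on large random graphs. They observed that scaling the kernel by a single constant leaves widely varying prior variances, and proposed normalising it *locally*. For fixed $p$ they derived cavity equations for both normalisations, which they solved numerically. Their analysis of large $p$ concerns regular graphs. There they found that the kernel stays short of full correlation until cycles matter, at $p$ of order $\log V$, and that the learning curve depends on $Np^{3/2}/V$. They expected qualitatively similar kernels on graphs with non-constant degrees. To our knowledge the large-$p$ learning curve has not been determined for any such ensemble, even heuristically.

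Irregular graphs contain rare regions that trap a random walk. These make return probabilities on Galton–Watson trees decay like $\exp(-\Theta(p^{1/3}))$ (Piau, 1998; Virág, 2000; Heydenreich et al., 2026). They also give the Laplacian of an Erdős–Rényi graph a Lifshitz tail, known up to constants in the exponent (Khorunzhiy et al., 2006; Heydenreich et al., 2026). Such results describe the diagonal of the kernel. A learning curve also depends on how many vertices each trap controls, and eigenvalues alone do not determine it (Sollich and Halees, 2002).

The paper is organised as follows. Section 2 analyses the kernel, proving the localisation inequality and deducing the size of the prior variances. Section 3 derives the learning curves and tests the eigenvalue approximation against them. Section 4 compares the two normalisations, and Section 5 lists what remains open. The appendices contain the estimates on traps.

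### 1.1 Main Results

Fix $c>1$, $a\ge2$ and a noise variance $\sigma^2>0$. Let $G$ be the largest component of the random graph on $V$ vertices with edge probability $c/V$, and let $n$ be its number of vertices. Write $\mathbf A$ for its adjacency matrix, $d_x$ for the degrees and $\mathbf D=\operatorname{diag}(d_x)$. The random walk kernel and its two normalisations are
$$\mathbf L=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},\qquad \mathbf W=\mathbf I-\mathbf L/a,\qquad \hat{\mathbf C}=\mathbf W^p,$$
$$C^{\rm loc}_{xy}=\frac{\hat C_{xy}}{(\hat C_{xx}\hat C_{yy})^{1/2}},\qquad C^{\rm gl}_{xy}=\frac{n\,\hat C_{xy}}{\operatorname{tr}\hat{\mathbf C}}.$$

The target is drawn from the GP prior and observed, with Gaussian noise, at $N$ independent uniform vertices of $G$. The Bayes error $\epsilon(N)$ is the posterior variance averaged over the vertices and the inputs, so $\epsilon(0)=1$. It is a function of $G$, and all limits are in probability as $V\to\infty$. Define
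$$\kappa=\int_0^\infty\sqrt{2\,\big(c-\log c-w^2-e^{-w^2}\big)_+}\;dw,\qquad m=\Big(\frac{\kappa^2p}{a}\Big)^{1/3},\qquad p_c=\frac{a(\log V)^3}{27\kappa^2}.$$
For example, $\kappa\approx1.505$ when $c=3$. Note that $m=\frac13\log V$ at $p=p_c$.

**Theorem 1 (local normalisation).** *Fix $\delta\in(0,1)$ and let $p=p(V)\to\infty$ at any rate.*

*(a) If $p\le(1-\delta)p_c$, then*
$$\epsilon^{\rm loc}(N)\to\begin{cases}1&\text{if } N\le Ve^{-(1+\delta)m},\\ 0&\text{if } N\ge Ve^{-(1-\delta)m}.\end{cases}$$
*The first limit holds uniformly over all choices of $N$ linear measurements of the target, even noise-free ones. Moreover $\max_x n^{-1}\sum_y(C^{\rm loc}_{xy})^2\to0$, and the average of $C^{\rm loc}_{xy}$ over edges is, with probability tending to one, below a constant less than one.*

*(b) If $p\ge(1+\delta)p_c$, then $n^{-2}\sum_{x,y}C^{\rm loc}_{xy}\to1$ and*
$$\sup_N\Big|\epsilon^{\rm loc}(N)-\frac{\sigma^2}{\sigma^2+N}\Big|\to0 .$$

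At $p=\tau p_c$ the number of examples needed is thus $V^{1-\tau^{1/3}/3+o(1)}$ for $\tau<1$, and bounded for $\tau>1$. The exponent jumps from $2/3$ to $0$ for every mean degree. Since $p$ may grow arbitrarily slowly, the theorem also covers large fixed $p$ on very large graphs, which is the setting of the cavity equations.

The eigenvalue approximation $\epsilon_{\rm eig}$ (Sollich, 1999; Malzahn and Opper, 2005) is the solution of
$$\epsilon_{\rm eig}=\sum_\alpha\Big(\lambda_\alpha^{-1}+\frac{N}{\epsilon_{\rm eig}+\sigma^2}\Big)^{-1},$$
where the $\lambda_\alpha$ are the eigenvalues of $\mathbf C/n$. Put $m_g=4^{-1/3}m$.

**Theorem 2 (global normalisation).** *Fix $\delta\in(0,1)$ and let $p\to\infty$.*

*(a) If $p\le4(1-\delta)p_c$, then $\epsilon^{\rm gl}(N)\to1$ for $N\le Ve^{-(1+\delta)m_g}$. In contrast, $\epsilon^{\rm gl}_{\rm eig}(N)\to0$ as soon as $N\ge Ve^{-(2-\delta)m_g}$.*

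*(b) If $p\ge4(1+\delta)p_c$, the largest eigenvalue of $\mathbf C^{\rm gl}$ carries a fraction $1-o(1)$ of its trace.*

Part (a) is a lower bound on the number of examples needed. We expect it to be sharp but do not prove this.

The exponents have a simple explanation. Traps with eigenvalue $s^{-2}$ have density $e^{-\kappa s}$, and the kernel gives each the weight $e^{-p/(as^2)}$. At a typical vertex, the strongest of their eigenfunctions has amplitude $e^{-\kappa s}$, which enters the prior variance squared. The typical variance is therefore $\max_s e^{-2\kappa s-p/(as^2)}=e^{-3m}$, attained at $\kappa s=m$. Learning requires about one example for each of these $Ve^{-m}$ traps. The ground state of $\mathbf L$ contributes a variance of order $1/V$, and takes over when $3m=\log V$. A similar balance between the depth and the accessibility of traps is familiar from the parabolic Anderson model (den Hollander et al., 2020).

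## 2 The Random Walk Kernel on the Giant Component

We write "whp" for "with probability tending to one". A property is *typical* if whp it holds at all but $o(V)$ vertices. Let $\Delta=\mathbf I-\mathbf D^{-1}\mathbf A$ and
$$\operatorname{vol}S=\sum_{x\in S}d_x,\qquad \|f\|_r^r=\sum_xd_x|f(x)|^r,\qquad \mathcal E(f)=\sum_{\text{edges }xy}(f(x)-f(y))^2 .$$
The norm $\|f\|_{r,S}$ is the same sum restricted to $S$. The Dirichlet eigenvalue $\lambda_1(S)$ is the minimum of $\mathcal E(f)/\|f\|_2^2$ over $f$ supported in $S$. For such $f$, Cauchy–Schwarz along a path leaving $S$ gives
$$\max f^2\le|S|\,\mathcal E(f).\tag{1}$$

### 2.1 Structure of the Graph

We use two published structure theorems and some elementary bounds.

**(F1)** (Benjamini, Kozma and Wormald, 2014, Theorem 4.2.) There is $\gamma=\gamma(c)>0$ such that whp the 2-core of $G$ contains a set $B$ with $\operatorname{vol}B\ge\gamma V$ and the following properties. First, for every $f$, with $\bar f$ its degree-weighted mean over $B$,
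$$\|f-\bar f\|_{2,B}^2\le\gamma^{-1}\mathcal E(f).\tag{2}$$
Second, for every $j$, at most $\gamma^{-1}Ve^{-\gamma j}$ components of $G\setminus B$ have volume at least $j$. We call these components *islands*.

Their theorem provides an expander subgraph $B$, the tail bound, and a bound on the number of islands next to any vertex. In their construction each vertex of $B$ loses boundedly many neighbours, so (2) follows from Cheeger's inequality. The volume bound holds because there are $O(|B|)$ islands and the large ones carry little volume.

**(F2)** (Ding, Lubetzky and Peres, 2014, Theorem 1.) Let $c_*<1$ solve $c_*e^{-c_*}=ce^{-c}$. There is a random graph model in which one first samples a 2-core and then attaches an independent Poisson$(c_*)$ Galton–Watson tree to each of its vertices. Any set of graphs whose probability tends to zero in this model also has probability tending to zero for $G$.

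**(F3)** By standard first and second moment estimates, whp all degrees are at most $\log V$ and $\sum_x d_x^2=O(V)$. The vertices of degree above $m$ have total volume at most $Ve^{-m}$. For each $K$ there is $k$ such that whp every connected set $S$ with $|S|\le K\log V$ spans at most $|S|+k$ edges.

### 2.2 Traps

The next two lemmas show that $\kappa$ is the exact cost of a trap. They are proved in Appendix A.

**Lemma 3.** *Fix $M,\eta>0$ and let $s\to\infty$ with $s=O(\log V)$. Whp every family of disjoint sets $S\subset G$ with $\operatorname{vol}S\le Ms$ and $\lambda_1(S)\le s^{-2}$ has at most $Ve^{-(1-\eta)\kappa s}$ members.*

Call a tree $T$ with root $v$ *$s$-marked* if $v$ has exactly one child, $|T|\le M_0s$ and $\lambda_1(T\setminus\{v\})\le s^{-2}$.

**Lemma 4.** *For each $\eta>0$ there is $M_0$ such that, for large $s$, a Poisson$(c_*)$ Galton–Watson tree is $s$-marked with probability at least $e^{-(1+\eta)\kappa s}$.*

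### 2.3 Localisation of Smooth Functions

Let $H_s$ be the span of the eigenvectors of $\mathbf L$ with eigenvalues in $(0,s^{-2}]$. A function supported on $k$ vertices has $\ell^r$ norm at most $k^{1/r-1/2}$ times its $\ell^2$ norm. The next theorem says that every element of $H_s$ behaves as if it were supported on $Ve^{-\kappa s}$ vertices.

**Theorem 5.** *Fix $r\in(1,2)$ and $\eta>0$, and let $s\to\infty$ with $s=O(\log V)$. Whp every $\phi\in H_s$ satisfies*
$$\Big(\sum_x|\phi(x)|^r\Big)^{1/r}\le\big(Ve^{-(1-\eta)\kappa s}\big)^{1/r-1/2}\Big(\sum_x\phi(x)^2\Big)^{1/2}.$$

The proof watches the walk only when it is off the islands, as in Virág (2000) and Benjamini et al. (2014). It also uses the fact that a spectral gap persists in $\ell^r$ (compare Matoušek, 1997).

**Proof.** We take $\eta$ small, and $K$ denotes constants depending only on $c,r,\eta$. Put $f=\mathbf D^{-1/2}\phi$ and $\lambda=(1+\eta)s^{-2}$. Define the vector-valued function
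$$F(x)=\big((\Delta/\lambda)^jf(x)\big)_{j\ge0}\in\ell^2,\qquad g(x)=|F(x)| .$$
Then $|f|\le g$, $\|g\|_2\le K\|f\|_2$ and $\sum_xd_xF(x)=0$. The sequence $\Delta F(x)$ is $\lambda$ times a shift of $F(x)$. Together with the triangle inequality this gives
$$\Delta g\le|\Delta F|\le\lambda g .\tag{3}$$
For an island $U$ let $w_U=\sum_{x\in U}d_xg(x)$, and put
$$X=\Big(\sum_Uw_U^r\Big)^{1/r},\qquad Y=\|g\|_{r,B}.$$
Since $\sum_x|\phi(x)|^r\le\|g\|_r^r\le X^r+Y^r$, it suffices to bound $X$ and $Y$.

*Step 1: the islands.* Let $M=2\kappa/\gamma$. Call $U$ *deep* if $\operatorname{vol}U>Ms$ or $\lambda_1(U)\le(1+\eta)\lambda$. By (F1) and Lemma 3, whp
$$\sum_{U\text{ deep}}(\operatorname{vol}U)^{r/(2-r)}\le Ve^{-(1-3\eta)\kappa s}.$$
Cauchy–Schwarz gives $w_U\le(\operatorname{vol}U)^{1/2}\|g\|_{2,U}$. By Hölder's inequality,
$$\Big(\sum_{U\text{ deep}}w_U^r\Big)^{1/r}\le\Theta:=\big(Ve^{-(1-3\eta)\kappa s}\big)^{1/r-1/2}\|g\|_2 .$$

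Now suppose $U$ is not deep. Let $b$ be the maximum of $g$ over the neighbours of $U$ in $B$, and let $u=(g-b)_+\mathbf 1_U$. By (3),
$$\mathcal E(u)\le\sum_xd_xu(x)\Delta g(x)\le\lambda\sum_xd_xu(x)(u(x)+b)\le\frac{\mathcal E(u)}{1+\eta}+\lambda bMs\max u .$$
With (1) this gives $\max u\le K\lambda s^2b\le Kb$, and so $w_U\le Ksb$. A vertex $v\in B$ neighbours at most $d_v$ islands. Summing over all islands,
$$X\le KsY+\Theta.\tag{4}$$

*Step 2: oscillation on $B$.* Let $Q$ be the transition matrix of simple random walk observed at its visits to $B$. It is reversible with respect to the degrees. Its Dirichlet form is the least energy of an extension to $G$, so by (2) its spectral gap is at least $\gamma$.

The operator that sends $f$ to $(\frac{I+Q}2)^kf-\bar f$ has norm at most $2$ in $\ell^1$ and at most $(1-\gamma/2)^k$ in $\ell^2$. By interpolation its $\ell^r$ norms are summable in $k$. Hence
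$$\|F-\bar F\|_{r,B}\le K\|(I-Q)F\|_{r,B}.\tag{5}$$
Here we passed from scalar to vector-valued functions by applying the scalar inequality to $\langle F,\xi\rangle$ and averaging its $r$th power over a standard Gaussian vector $\xi$.

Let $h_v(x)$ be the probability that the walk from $x$ first meets $B$ at $v$. The identity $\sum_x d_xh_v(x)\Delta F(x)=\sum_x d_xF(x)\Delta h_v(x)$ reads
$$(I-Q)F(v)=\Delta F(v)+\frac1{d_v}\sum_Ub_U(v),\qquad b_U(v)=\sum_{x\in U}d_xh_v(x)\Delta F(x).$$
For each $v$ at most $d_v$ of the terms $b_U(v)$ are non-zero, and $\sum_v|b_U(v)|\le\lambda w_U$ by (3). By Jensen's inequality the last term therefore has $\|\cdot\|_{r,B}$ norm at most $\lambda X$. Thus
$$\|F-\bar F\|_{r,B}\le K\lambda(X+Y).\tag{6}$$

*Step 3: the mean on $B$.* Let $T(x)$ be the expected time to hit $B$ from $x$. Then $T=0$ on $B$, $\Delta T=1$ off $B$, and $T\le(\operatorname{vol}U)^2$ on an island $U$. Put $\omega=1-\Delta T$ on $B$. Symmetry of $\Delta$ gives
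$$\sum_{x\in G}d_xF(x)=\sum_{v\in B}d_v\omega(v)F(v)+\sum_xd_xT(x)\Delta F(x).$$
The left side is zero. The same identity for a constant function gives $\sum_Bd_v\omega(v)=\operatorname{vol}G$. Therefore
$$|\bar F|\operatorname{vol}G\le\sum_{v\in B}d_v\omega(v)|F(v)-\bar F|+\lambda\sum_U(\operatorname{vol}U)^2w_U .$$

Let $r'$ be the exponent conjugate to $r$. By (F1), $\sum_U(\operatorname{vol}U)^k=O(V)$ for each $k$. Since $\omega(v)-1$ is the average of $T$ over the neighbours of $v$, this implies $\|\omega\|_{r',B}\le KV^{1/r'}$. Hölder's inequality now gives
$$V^{1/r}|\bar F|\le K\|F-\bar F\|_{r,B}+K\lambda X .$$
With (6) we obtain $Y\le K\lambda(X+Y)$. Insert (4) and use $\lambda s\to0$. This yields $Y\le K\lambda\Theta$ and then $X\le K\Theta$. Since $\eta$ is arbitrary, the constants can be absorbed into the exponential. ∎

### 2.4 Prior Variances

In this subsection $p\to\infty$ with $p=O(p_c)$. Fix a small $\eta>0$ and take $r=1+\eta$. We write $X\lesssim Y$ if $X\le e^{K_0\eta m}Y$ for large $V$, where $K_0$ is an absolute constant.

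Choose a grid $\frac12=b_0<\dots<b_J=4$ of mesh at most $\eta$, containing the finitely many special values used below. We work on the event that Theorem 5 holds for every $s=b_jm/\kappa$.

Let $b$ be a grid point and let $F$ be a vector-valued function whose coordinates lie in $H_{bm/\kappa}$. Apply Theorem 5 to $\langle F,\xi\rangle$, average over a Gaussian $\xi$, and use Jensen's inequality. This gives
$$\frac1V\sum_x|F(x)|^r\lesssim e^{-bm/2}\Big(\frac1V\sum_x|F(x)|^2\Big)^{r/2}.\tag{7}$$
By Markov's inequality, outside a set of at most $Ve^{-\eta m}$ vertices,
$$|F(x)|^2\lesssim e^{-bm}\,\frac1V\sum_y|F(y)|^2.\tag{8}$$
So typical values are smaller than the mean square by the density of traps.

Let $\mathbf e_x$ denote the coordinate vectors and $\Pi$ the projector onto $H_{bm/\kappa}$. Take $F(x)=\Pi\mathbf e_x$ in (7). Since $\operatorname{tr}\Pi\le\sum_x\Pi_{xx}^{r/2}$, solving the resulting inequality gives
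$$\dim H_{bm/\kappa}\le\sum_x\Pi_{xx}^{r/2}\lesssim Ve^{-bm}.\tag{9}$$

Split the kernel spectrally as
$$\hat{\mathbf C}=\hat{\mathbf C}^{0}+\sum_{b}\hat{\mathbf C}^{(b)}+\hat{\mathbf C}^{\rm rem}.$$
Here $\hat C^0_{xy}=\sqrt{d_xd_y}/\operatorname{vol}G$ is the ground state term. For $b=b_j$ with $j<J$, the band $\hat{\mathbf C}^{(b)}$ collects the eigenvalues $\lambda$ of $\mathbf L$ with $b_jm\le\kappa\lambda^{-1/2}<b_{j+1}m$. The remainder collects all others.

We have $0\le(1-\lambda/a)^p\le e^{-m^3\lambda/\kappa^2}$. Combining this with (9) gives
$$\|\hat{\mathbf C}^{(b)}\|\lesssim e^{-m/b^2},\qquad\operatorname{tr}\hat{\mathbf C}^{(b)}\lesssim Ve^{-(b+b^{-2})m},\qquad\operatorname{tr}\hat{\mathbf C}^{\rm rem}\lesssim Ve^{-4m}.\tag{10}$$
Apply (8) to $F(x)=(\hat{\mathbf C}^{(b)})^{1/2}\mathbf e_x$, and Markov's inequality to the remainder. For typical $x$,
$$\hat C^{(b)}_{xx}\lesssim e^{-(2b+b^{-2})m},\qquad\hat C^{\rm rem}_{xx}\lesssim e^{-4m},\qquad \hat C^0_{xx}\lesssim V^{-1}.\tag{11}$$

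The function $2b+b^{-2}$ has its unique minimum $3$ at $b=1$. The function $(b+b^{-2})m$ has its unique minimum $3m_g$ at $b_g=2^{1/3}$, where $b_gm=2m_g$ and $m/b_g^2=m_g$. Both minima are attained by the kernel, as we prove in Appendix B.

**Proposition 6.** *(a) If $p\le p_c$, then $\hat C_{xx}\gtrsim e^{-3m}$ for typical $x$. (b) If $p\le4p_c$, then whp $\operatorname{tr}\hat{\mathbf C}\gtrsim Ve^{-3m_g}$.*

## 3 Learning Curves for Gaussian Process Regression

Throughout, $\delta'$ denotes a positive number that depends only on $\delta$, and $\eta$ is chosen small after $\delta$.

### 3.1 Local Normalisation

Define unit vectors $\varphi_x=\hat{\mathbf C}^{1/2}\mathbf e_x/\hat C_{xx}^{1/2}$. The GP with kernel $\mathbf C^{\rm loc}$ can be written as $x\mapsto\langle\xi,\varphi_x\rangle$, with $\xi$ a standard Gaussian vector.

**Too few examples.** Let $p\le(1-\delta)p_c$ and $N\le Ve^{-(1+\delta)m}$. Any $N$ linear measurements reveal at most the projection $P_E\xi$ onto a subspace $E$ of dimension at most $N$. The posterior variance at $x$ is then at least $1-|P_E\varphi_x|^2$. We claim that
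$$\sup_{\dim E\le N}\ \frac1n\sum_x|P_E\varphi_x|^2\to0.\tag{12}$$

The function $F(x)=P_E(\hat{\mathbf C}^{(b)})^{1/2}\mathbf e_x$ has its coordinates in $H_{bm/\kappa}$. By (9) and (10),
$$\sum_x|F(x)|^2=\operatorname{tr}\big(P_E\hat{\mathbf C}^{(b)}\big)\lesssim e^{-m/b^2}\min(N,Ve^{-bm}).$$
By (8), outside $Ve^{-\eta m}$ vertices,
$$|F(x)|^2\lesssim\exp\big(-m\,[\,b^{-2}+b+\max(b,1+\delta)\,]\big).$$
The bracket is at least $2b+b^{-2}\ge3$. Equality would require both $b\ge1+\delta$ and $b=1$. So the bracket is at least $3+\delta'$ throughout $[\frac12,4]$.

By (11) and $V\ge e^{(3+\delta')m}$, the ground state and remainder obey the same bound. Summing over the finitely many bands and using Proposition 6(a), we get $|P_E\varphi_x|^2\lesssim e^{-\delta'm}$ for all but $o(V)$ vertices. The number of exceptions is bounded uniformly in $E$, and $|P_E\varphi_x|\le1$ always. This proves (12) and the first limit in Theorem 1(a).

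**Correlations.** Taking $E$ to be the span of $\varphi_x$ in (12) gives $\max_xn^{-1}\sum_y(C^{\rm loc}_{xy})^2\to0$. By (F3) and Cauchy–Schwarz, the degree-weighted mean $\bar\varphi$ of $\varphi_x$ over $B$ then tends to zero. Applying (2) to each coordinate,
$$2\sum_{\text{edges }xy}(1-C^{\rm loc}_{xy})\ge\gamma(1-|\bar\varphi|^2)\operatorname{vol}B .$$
This bounds the average edge correlation away from one.

**Enough examples.** Let $N\ge Ve^{-(1-\delta)m}$. Write $\mathbf C^{\rm loc}=\mathbf C_1+\mathbf C_2$, where $\mathbf C_1$ is the locally normalised contribution of the ground state and of the bands with $b\ge1-\delta/2$. By (9), $\mathbf C_1$ has rank at most some $R\lesssim Ve^{-(1-\delta/2)m}$, so $R/N\to0$. The diagonal entries of $\mathbf C_2$ are at most one. By (11) and Proposition 6(a) they are typically $\lesssim e^{-\delta'm}$. Hence $\operatorname{tr}\mathbf C_2=o(n)$.

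We finish with a standard information gain argument (see Srinivas et al., 2010). Let $\mathbf K=\mathbf K_1+\mathbf K_2$ be the corresponding Gram matrices of the inputs. Let $v_i\le1$ be the posterior variance at the $i$th input given the earlier examples. Then
$$\sum_{i=1}^N\log(1+v_i/\sigma^2)=\log\det(\mathbf I+\mathbf K/\sigma^2)\le R\log\Big(1+\frac N{R\sigma^2}\Big)+\frac{\operatorname{tr}\mathbf K_2}{\sigma^2}.$$
The mean of $v_i$ is $\epsilon^{\rm loc}(i-1)\ge\epsilon^{\rm loc}(N)$, and $\log(1+v/\sigma^2)\ge v\log(1+\sigma^{-2})$ on $[0,1]$. Therefore
$$\epsilon^{\rm loc}(N)\log(1+\sigma^{-2})\le\frac RN\log\Big(1+\frac N{R\sigma^2}\Big)+\frac{\operatorname{tr}\mathbf C_2}{n\sigma^2}\to0 .$$
This completes the proof of Theorem 1(a).

**The collapse.** The quantity $\hat C_{xx}-\hat C^0_{xx}$ is non-increasing in $p$. At $p=\lceil(1+\delta)p_c\rceil$, by (11), it is typically $\lesssim e^{-3m}\le V^{-1-\delta'}$. For all $p\ge(1+\delta)p_c$ it is therefore typically $o(1/V)$.

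The matrix $\hat{\mathbf C}-\hat{\mathbf C}^0$ is positive semidefinite, and $\hat C^0_{xx}\ge1/\operatorname{vol}G$. Cauchy–Schwarz gives $C^{\rm loc}_{xy}\to1$ whenever $x$ and $y$ are both typical. For fixed $N$, the inputs and a uniform test vertex are whp all typical. The posterior variance then converges to $\sigma^2/(\sigma^2+N)$, its value for the constant kernel. This limit tends to zero with $N$, and $\epsilon^{\rm loc}$ is decreasing in $N$, so the convergence is uniform. This proves Theorem 1(b). ∎

### 3.2 Global Normalisation

Let $p\le4(1-\delta)p_c$. Choose $\theta$ small compared with $\delta$, and then $\eta$ small compared with $\theta^2$. Let $\mathbf C_*$ be the part of $\mathbf C^{\rm gl}$ coming from the bands between $b_g-\theta$ and $b_g+\theta$. By (10), Proposition 6(b) and $V\ge e^{(3+\delta')m_g}$,
$$\operatorname{tr}\mathbf C_*=(1-o(1))\,n,\qquad\|\mathbf C_*\|\le e^{2m_g+O(\theta)m}.\tag{13}$$
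Using (9) at $b=b_g-\theta$, we also have
$$\operatorname{rank}\mathbf C_*\le Ve^{-2m_g+O(\theta)m},\qquad\frac1n\sum_x(C_*)_{xx}^{r/2}\le e^{-m_g+O(\theta)m}.\tag{14}$$

Reveal all other spectral components of the target to the learner, which can only reduce the error. For inputs $x_1,\dots,x_N$ put $\psi_i=\mathbf C_*^{1/2}\mathbf e_{x_i}/\sigma$ and $\mathbf M=\sum_i\psi_i\psi_i^{\rm T}$. The examples reduce the total variance by
$$\operatorname{tr}\big[\mathbf C_*\mathbf M(\mathbf I+\mathbf M)^{-1}\big]\le\|\mathbf C_*\|\sum_i\min(1,|\psi_i|^2)\le\|\mathbf C_*\|\sum_i|\psi_i|^r .$$
The first inequality holds because adding $\psi\psi^{\rm T}$ to $\mathbf M$ increases $\operatorname{tr}[\mathbf M(\mathbf I+\mathbf M)^{-1}]$ by at most $\min(1,|\psi|^2)$. Averaging over the inputs and using (13) and (14),
$$\epsilon^{\rm gl}(N)\ge1-o(1)-\frac Nn\,e^{m_g+O(\theta)m}.$$
This tends to one when $N\le Ve^{-(1+\delta)m_g}$, which is the first claim of Theorem 2(a).

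For Theorem 2(b), note that $\operatorname{tr}\hat{\mathbf C}-1$ is non-increasing in $p$. At $p=\lceil4(1+\delta)p_c\rceil$ it is $\lesssim Ve^{-3m_g}\le V^{-\delta'}$ by (10). The largest eigenvalue of $\hat{\mathbf C}$ is one, so the claim follows.

### 3.3 The Kernel Eigenvalue Approximation

Order the $\lambda_\alpha$ decreasingly. They sum to one, so for any $R$ the defining equation gives
$$\sum_{\alpha>N}\frac{\lambda_\alpha}{1+N\lambda_\alpha/\sigma^2}\le\epsilon_{\rm eig}\le\frac{R(1+\sigma^2)}N+\sum_{\alpha>R}\lambda_\alpha.\tag{15}$$
For the global kernel take $R=\operatorname{rank}\mathbf C_*$. By (13) and (14), the right side tends to zero when $N\ge Ve^{-(2-\delta)m_g}$. This completes the proof of Theorem 2. ∎

For the local kernel the approximation does find the correct threshold. Above it, use the upper bound in (15) with the decomposition $\mathbf C_1+\mathbf C_2$. Below it, (12) says that the $N$ largest eigenvalues sum to $o(1)$. Then $N\lambda_{N+1}\to0$, and the lower bound in (15) tends to one.

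## 4 A Comparison of Locally and Globally Normalised Kernels

For $p=\tau p_c$, the number of examples needed to reduce the error to a fixed level below one is as follows, with exponents up to $o(1)$.

| | $0<\tau<1$ | $1<\tau<4$ |
|---|---|---|
| Local | $V^{1-\tau^{1/3}/3}$ | $O(1)$ |
| Global | at least $V^{1-(\tau/4)^{1/3}/3}$ | at least $V^{1-(\tau/4)^{1/3}/3}$ |

The two rows refer to different priors, so they do not rank the kernels on a common task. They show how far apart the models are. For $1<\tau<4$, one prior is essentially a single random constant, while the other requires more than $V^{2/3}$ examples.

The difference comes from the prior variances. For $p\le(1-\delta)p_c$, Section 2.4 gives
$$C^{\rm gl}_{xx}=\exp\big(-3(1-4^{-1/3})m+o(m)\big)\quad\text{for typical }x.$$
Global normalisation therefore leaves almost every vertex with vanishing variance, and most random examples consist of noise alone. The eigenvalue approximation counts degrees of freedom and misses this.

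The collapse also has a meaning for the lazy walk that underlies the kernel, which moves with probability $1/a$ at each step. After $k$ steps from $x$, its $\chi^2$ distance from equilibrium is $(\mathbf W^{2k})_{xx}\operatorname{vol}G/d_x-1$. Proposition 6(a) and the proof of Theorem 1(b) give the following.

**Corollary 7.** *From a typical vertex, the $\chi^2$ distance tends to infinity if $k\le(1-\delta)p_c/2$, and to zero if $k\ge(1+\delta)p_c/2$.*

In total variation, mixing takes time of order $\log V$ from a typical vertex (Berestycki et al., 2018). From the worst vertex it takes time of order $(\log V)^2$ (Fountoulakis and Reed, 2008; Benjamini et al., 2014), and the latter paper notes that the uniform mixing time has order $(\log V)^3$. Thus the locally normalised kernel remains uncorrelated between typical vertices long after the walk has mixed in total variation.

## 5 Conclusions and Further Work

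We have determined the large-lengthscale learning curve of the locally normalised random walk kernel on Erdős–Rényi graphs, on the logarithmic scale of $N$ and for all $p$ away from $p_c$. As anticipated from regular graphs, there is a long range of lengthscales in which the kernel is not fully correlated. On Erdős–Rényi graphs this range extends to order $(\log V)^3$ and ends abruptly. Within it, the power law $p^{3/2}$ is replaced by a stretched exponential.

Three questions remain. We have not proved an upper bound matching Theorem 2(a); it would show that the global kernel at lengthscale $4p$ has the same threshold as the local kernel at $p$. We have not found the shape of the transition, and our $e^{o(m)}$ errors may well be significant on small graphs. Finally, Theorem 5 uses only (F1) and a count of traps. This suggests that the results extend, with a different $\kappa$, to other degree distributions that allow degrees one or two.

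## Appendix A. The Cost of a Trap

Let $\beta=c-1-\log c$. For $z\in[0,1]$ define $\chi(z)\ge0$ by
$$\chi+e^{-\chi}-1=\beta(1-z^2).$$
The function $\chi$ is decreasing, with $\chi(1)=0$. Integrating the inverse function of $\sqrt\chi$ shows that
$$\kappa=\sqrt{2\beta}\int_0^1\sqrt{\chi(z)}\,dz .$$

There are $\ell k^{k-\ell-1}$ forests on $k$ labelled vertices with $\ell$ prescribed roots. Put
$$q(\ell,k)=\frac{\ell k^{k-\ell-1}}{(k-\ell)!}\,(ce^{-c})^k .$$
Lagrange inversion gives $\sum_k\frac{\ell k^{k-\ell-1}}{(k-\ell)!}(ye^{-y})^k=y^\ell$ for $0<y\le1$. For $y=e^{-\chi(z)}$ we have $ye^{-y}=ce^{-c}e^{\beta z^2}$. Keeping one term of the sum,
$$q(\ell,k)\le\exp\big(-\ell\chi(z)-\beta z^2k\big)\qquad\text{for all }z\in[0,1].\tag{16}$$
By Stirling's formula, (16) is an equality up to a factor $k^{O(1)}$ when $z<1$ is fixed and $\ell/k=1-e^{-\chi(z)}+O(1/k)$.

### A.1 Proof of Lemma 3

Let $\eta$ be small and let $J$ be a large constant depending on $c,M,\eta$. An edge $xy$ *crosses* the level $z$ if $f(x)\le z<f(y)$. The number of crossing edges, integrated over $z$, equals $\sum_{\text{edges}}|f(x)-f(y)|$.

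*Reduction to few boundary edges.* Let $S$ be as in the lemma, and take a minimiser $f\ge0$ with $\max f=1$. Then $\mathcal E(f)\le M/s$. By (1), $\|f\|_2^2\ge s^2\mathcal E(f)\ge s/M$. By Cauchy–Schwarz, $\sum_{\text{edges}}|f(x)-f(y)|\le M$.

Some level $z\in(0,1/J)$ is therefore crossed by at most $JM$ edges. The function $(f-z)_+$ has no greater energy than $f$, and its norm is at least $(1-M/J)\|f\|_2$. Restrict it to the component of its support with the smallest Rayleigh quotient, and rescale.

We obtain a connected set $S'\subset S$ with at most $JM$ boundary edges, and a new $f$, positive exactly on $S'$, with
$$\max f=1,\qquad\mathcal E(f)\le(1+\eta)s^{-2}\|f\|_2^2 .$$
As before, $\mathcal E(f)\le2M/s$, $\|f\|_2^2\ge s/(2M)$ and $\sum_{\text{edges}}|f(x)-f(y)|\le2M$.

*Layers.* Set $z_0=0$ and $z_J=1$. For $0<j<J$ choose $z_j\in(j/J,(j+\frac12)/J)$ crossed by at most $4JM$ edges. Define
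$$S_j=\{z_{j-1}<f\le z_j\},\qquad n_j=|S_j|,\qquad\zeta_j=z_j-z_{j-1},\qquad\hat z_j=\min\Big(1,\frac{j+1}J\Big).$$
Only $O(1)$ edges leave each layer $S_j$. Hence the layers have $O(1)$ connected components in total, which we call *pieces*. By (F3), $\operatorname{vol}S_j\le2n_j+O(1)$.

Across any edge, $f$ changes by at most $(2M/s)^{1/2}$. Follow a path from outside $S'$ to the maximum of $f$. It contains, for each $j$, a subpath inside $S_j$ along which $f$ increases by $\zeta_j-o(1)$. Let this subpath have $\ell_j$ vertices. Cauchy–Schwarz gives
$$\sum_j\frac{\zeta_j^2}{\ell_j}\le(1+o(1))\,\mathcal E(f)\le\frac{2(1+2\eta)}{s^2}\sum_j\hat z_j^2n_j .$$
Using this and then the arithmetic–geometric mean inequality,
$$\Gamma:=\sum_j\big(\ell_j\chi(\hat z_j)+\beta\hat z_j^2n_j\big)\ge s\sqrt{\frac{2\beta}{1+2\eta}}\sum_j\zeta_j\sqrt{\chi(\hat z_j)}\ge(1-2\eta)\kappa s,\tag{17}$$
once $J$ is large enough.

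*Counting.* We bound the expected number of sets $S'$ in the whole random graph that admit such a decomposition. There are $s^{O(1)}$ choices for the sizes of the pieces, their layers and the $\ell_j$. Fix a choice satisfying (17).

Give each piece a spanning tree, containing the distinguished subpath if the piece has one. For a piece with $k$ vertices and a subpath of $\ell$ vertices, there are at most $V^k\ell k^{k-\ell-1}/(k-\ell)!$ choices of vertex set, path and tree. For a piece without a subpath the same bound holds with $\ell=1$. There are $s^{O(1)}$ ways of joining these trees into a spanning tree of $S'$.

That spanning tree is present with probability $(c/V)^{|S'|-1}$. Independently, at most $JM$ edges leave $S'$ with probability at most $s^{O(1)}e^{-c|S'|}$. Apply (16) with $z=\hat z_j$ to each piece in layer $j$. The expected number is at most
$$Vs^{O(1)}\prod_{\text{pieces}}q(\ell,k)\le Vs^{O(1)}e^{-\Gamma}\le Vs^{O(1)}e^{-(1-2\eta)\kappa s}.$$
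Disjoint sets $S$ give distinct sets $S'$. Markov's inequality proves the lemma with $3\eta$ in place of $\eta$. ∎

### A.2 Proof of Lemma 4

For $z\in[0,1)$ put $\ell(z)=\sqrt{\beta/(2\chi(z))}$ and $\rho(z)=\ell(z)/(1-e^{-\chi(z)})$. Then
$$\int_0^1\frac{dz}{\ell}=2\int_0^1z^2\rho\,dz=\frac\kappa\beta,\qquad\int_0^1(\ell\chi+\beta z^2\rho)\,dz=\kappa.\tag{18}$$
To evaluate $\int z^2\rho$, use $(1-e^{-\chi})\chi'=-2\beta z$ to write $z^2\rho=-z(\sqrt\chi)'/\sqrt{2\beta}$, and integrate by parts. The other integrals follow directly from the formula for $\kappa$.

Let $s'=(1+\eta/2)s$. For $0\le j<J$ set
$$z_j=j/J,\qquad\ell_j=\lceil s'\ell(z_j)/J\rceil,\qquad n_j=\lceil s'\rho(z_j)/J\rceil .$$
Consider trees in which the root $v$ has one child, and a path descending from that child consists of successive segments of $\ell_0,\dots,\ell_{J-1}$ vertices. We require segment $j$, together with the subtrees hanging from it, to contain exactly $n_j$ vertices.

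Let $f(v)=0$, let $f$ rise linearly from $z_j$ to $z_j+1/J$ along segment $j$, and keep it constant on hanging subtrees. Then
$$\mathcal E(f)=\sum_j\frac1{J^2\ell_j},\qquad\|f\|_2^2\ge\sum_jz_j^2(2n_j-1).$$
These are Riemann sums for the first two integrals in (18). They converge as $J\to\infty$, since the integrands are monotone and integrable. For large $J$ and $s$ the Rayleigh quotient is therefore at most $s^{-2}$, and the tree is $s$-marked for a suitable $M_0$.

In a Poisson$(c_*)$ tree, the subtrees hanging from the vertices of a distinguished path are independent Poisson$(c_*)$ trees. The total size of $\ell$ such trees equals $k$ with probability $c_*^{-\ell}q(\ell,k)$. The expected number of paths of the required kind is thus $e^{-c_*}\prod_jq(\ell_j,n_j)$.

By the equality case of (16) and the last integral in (18), this is at least $s^{-O(1)}e^{-(1+3\eta/4)\kappa s}$ for large $J$. A tree contains at most $\sum_jn_j=O(s)$ such paths. Dividing by this number proves the lemma. ∎

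## Appendix B. Lower Bounds on the Prior Variances

We prove Proposition 6. Let $\mathcal K$ be the 2-core of $G$, and let $T_v$ be the tree hanging from $v\in\mathcal K$, including $v$ itself. By (F1), whp $|\mathcal K|$ is of order $V$, since $B\subset\mathcal K$ and $\sum_xd_x^2=O(V)$.

### B.1 Return Probability in a Marked Tree

Suppose $T_v$ is $s$-marked, and let $o$ be the child of $v$. Let $f\ge0$ be the principal Dirichlet eigenfunction of $T_v\setminus\{v\}$, with eigenvalue $\lambda_1\le s^{-2}$. Summing the eigenvalue equation gives
$$f(o)=\lambda_1\sum_xd_xf(x)\ge\lambda_1\|f\|_2 ,$$
and $\lambda_1\ge(2M_0^2s^2)^{-1}$ by (1). The matrix $\mathbf W$ has non-negative entries and is positive semidefinite. Restrict it to $T_v\setminus\{v\}$ and keep only the principal eigenvector. For all $j$ this gives
$$(\mathbf W^j)_{oo}\ge s^{-O(1)}\big(1-1/(as^2)\big)^j.\tag{19}$$

For part (b) take $s=2m_g/\kappa$, so that $\kappa s\le\frac23\log V$. In the model (F2), Lemma 4 shows that whp $\gtrsim Ve^{-2m_g}$ trees are marked. By (19), each contributes $e^{-m_g-o(m)}$ to the trace. This proves (b).

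### B.2 The Walk Reaches Many Vertices

For part (a) take $s=m/\kappa$, $u=(1+2\eta)m$ and $k_0=\lceil m^{3/2}\rceil$. Let $P_k(x,v)$ be the transition probabilities of simple random walk on $\mathcal K$. For $x\in\mathcal K$ define
$$A_x=\Big\{v\in\mathcal K:\ \deg_{\mathcal K}v\le m,\ \ \max_{k\le k_0}P_k(x,v)>e^{-u}\Big\}.$$
Clearly $|A_x|\le(k_0+1)e^u$. We claim that whp
$$x\in A_x\quad\text{and}\quad|A_x|\ge\frac{e^u}{2mk_0}\qquad\text{for all but }o(V)\text{ vertices }x\in\mathcal K.\tag{20}$$

Call a vertex *bad* if its degree exceeds $m$ or it lies in an island of volume above $m^{1/10}$. By (F1) and (F3), the bad vertices have volume $O(Ve^{-\gamma m^{1/10}/2})$. By stationarity, for all but $o(V)$ starting points $x$, the walk on $\mathcal K$ avoids them up to time $k_0$ with probability at least $3/4$. Fix such an $x$, and let $A'$ be $A_x$ with the bad vertices removed. Then $x\in A'$.

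Let $f$ be a function on $\mathcal K$ supported in $A'$. Extend it to $G$ so that it is constant on each $T_v$, which leaves its energy unchanged. Its support in $B$ has volume $o(V)$, so (2) gives $\|f\|_{2,B}^2\le2\gamma^{-1}\mathcal E(f)$.

Let $U$ be an island with a neighbour $v\in B$, and write $\mathcal E_U$ for the energy of the edges touching $U$. Then
$$\|f\|_{2,U}^2\le2(\operatorname{vol}U)f(v)^2+2(\operatorname{vol}U)^2\mathcal E_U(f).$$
Summing over the islands of volume at most $m^{1/10}$ shows that the Dirichlet eigenvalue of $A'$ in $\mathcal K$ is at least a constant times $m^{-1/5}$. So the walk stays in $A'$ for $k_0$ steps with probability at most
$$(m|A'|)^{1/2}\exp\big(-\Omega(k_0m^{-1/5})\big)\to0 .$$

With probability at least $1/2$, the walk therefore steps by time $k_0$ from $A'$ to a vertex that is neither bad nor in $A_x$. There are at most $m|A_x|$ such vertices. Each is occupied at any given time $k\le k_0$ with probability at most $e^{-u}$. Hence $\frac12\le k_0m|A_x|e^{-u}$, which proves (20).

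### B.3 One of These Vertices Carries a Trap

Property (20) depends only on $\mathcal K$. By (F2), it is enough to prove part (a) for a fixed core that has order $V$ vertices and satisfies (20), with independent Poisson$(c_*)$ trees attached.

Let $x$ satisfy (20). By Lemma 4, the probability that no $v\in A_x$ has a marked tree is at most $\exp(-|A_x|e^{-(1+\eta)m})$, which tends to zero.

Call a tree *large* if it has more than $M_1m$ vertices, where $M_1$ is chosen so that this has probability at most $e^{-5m}$. By Markov's inequality, whp the walk on $\mathcal K$ from $x$ has probability at most $e^{-3m}$ of meeting the root of a large tree by time $k_0$. Also, whp $|T_x|\le\log m$.

All three properties therefore hold for all but $o(V)$ core vertices $x$. Since whp $\sum_v|T_v|^2=O(V)$, the trees at the exceptional roots contain $o(V)$ vertices in total.

Fix a non-exceptional $x$ and a vertex $v\in A_x$ with a marked tree. For some $k\le k_0$, with probability at least $e^{-u}/2$, the core walk is at $v$ at time $k$ and has met no large tree.

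The lazy walk on $G$, observed only when it crosses a core edge, is this core walk. Given the core path, a step from $w$ takes expected time
$$a\Big(1+\frac{2(|T_w|-1)}{\deg_{\mathcal K}w}\Big)\le a|T_w| .$$
So with probability at least $e^{-u}/4$, the lazy walk visits $v$ by time $2ak_0M_1m=O(m^{5/2})$. Its $j$-step transition probability from $x$ to $v$ is $(d_v/d_x)^{1/2}(\mathbf W^j)_{xv}$, and $d_v\le m+1$. Hence $(\mathbf W^j)_{xv}\ge m^{-O(1)}e^{-u}$ for some $j=O(m^{5/2})$.

Let $x'\in T_x$. Prefix the path from $x'$ to $x$, and append the edge from $v$ to its child $o$. This costs a factor $e^{-O(\log^2m)}$. We obtain $(\mathbf W^i)_{x'o}\ge e^{-u-o(m)}$ for some $i=O(m^{5/2})=o(p)$. Finally, by (19) and $p/(as^2)=m$,
$$\hat C_{x'x'}\ge(\mathbf W^i)_{x'o}^2\,(\mathbf W^{p-2i})_{oo}\ge e^{-2u-m-o(m)}\gtrsim e^{-3m}.$$
This proves part (a). ∎
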